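# Branching directions for L-shaped decomposition with integer recourse: a golden ratio bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In the L-shaped method of Carøe and Tind for pure integer recourse, the size of an optimality cut is controlled by assuming that the second stage feasible sets are bounded. We determine what it costs to obtain a bound that holds for all right-hand sides. For a fixed rational $m\times n$ recourse matrix and fixed, dual feasible costs, we characterize the finite sets of branching directions, containing the unit vectors, with which every second stage value is certified by a tree of size independent of the right-hand side. The least number of such directions is in the worst case $((1+\sqrt5)/2)^{m+n}$, up to a factor polynomial in $m+n$. The upper bound does not depend on the entries of the data, although the size of the trees may. The lower bound is attained by two-stage problems of polynomial encoding length. On these, the final master problem contains at least that many branchings or round-ups whenever the price functions come from branching on split disjunctions or from Chvátal–Gomory cuts.

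*Keywords:* Stochastic programming; Integer programming; Benders decomposition; Split disjunctions; Lower bounds

## 1. Introduction

A two-stage stochastic program with fixed integer recourse gives rise to a large family of integer programs, one for each first stage decision and each outcome. They differ only in their right-hand sides, and decomposition methods rely on carrying information from one to another. Carøe and Tind [1] do this with dual price functions, read off from a cutting plane procedure or a branching tree. Every round-up or branching then reappears in the master problem. Later algorithms share the left-hand sides of cuts between subproblems [2,3].

To bound the number of cuts and branchings uniformly over the subproblems, it is assumed in [1] that all second stage solutions lie in a common bounded set. The resulting bound depends on the size of that set. In this paper we ask how far this dependence can be removed. We allow branching on any disjunction $\pi y\le\beta$ or $\pi y\ge\beta+1$ whose direction $\pi$ belongs to a list prepared in advance from the recourse matrix and the costs. Among the lists that include ordinary variable branching, we characterize those giving trees of bounded size. For $m$ constraints and $n$ variables, the shortest such list has worst-case length $\gamma^{m+n}$ up to a polynomial factor, where $\gamma=(1+\sqrt5)/2$.

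Finite lists that serve all right-hand sides are known. Wolsey [4] and Cook et al. [5] show that one finite set of normals describes all the integer hulls; see also [6]. Closest to our question are the lists of flat directions of Kannan [7] and of Eisenbrand and Shmonin [8]. The bounds on the length of all these lists grow with the entries of the matrix, whereas ours depends only on its format. On the other side, Pudlák [9] and Gläser and Pfetsch [10] give superpolynomial lower bounds for cutting planes and for general branching on single integer programs. These do not determine how many directions a matrix requires. Our lower bounds use the known observation that the split sets of a proof must cover the points it excludes [11,12]. To our knowledge the characterization and the growth rate $\gamma$ are new.

Section 2 fixes notation and assigns directions to the two kinds of price functions in [1]. Section 3 contains the characterization. The upper bound is proved in Section 4 and the lower bound in Section 5. Section 6 discusses the scope of the results.

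## 2. Price functions and their directions

We study the problem

$$\min\Big\{cx+\sum_{j=1}^r p^j\,\Phi(h^j-T^jx)\ \Big|\ x\in X\Big\},\tag{2.1}$$

where $p^1,\dots,p^r$ are the probabilities of the outcomes, $X$ is given by linear constraints and possibly integrality requirements, and

$$\Phi(d)=\min\{qy\mid y\in P(d)\cap\mathbb Z^n\},\qquad P(d)=\{y\in\mathbb R^n_+\mid Wy\ge d\}.$$

The $m\times n$ matrix $W=(w_1,\dots,w_n)$ and the vector $q$ are rational, and after scaling we take them to be integral. Two assumptions from [1] will be referred to by their original labels.

(A2) Some $u\in\mathbb R^m_+$ satisfies $uW\le q$.

(A3) The sets $P(h^j-T^jx)\cap\mathbb Z^n$, for $x\in X$ and $j=1,\dots,r$, lie in a common bounded set.

We assume (A2) throughout, so that $\Phi(d)$ is either attained or equal to $+\infty$. We do not assume (A3).

A *price function* is here any function $F\le\Phi$. The master problem of the L-shaped method minimizes $cx+\theta$ over $x\in X$, subject to the optimality cuts

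$$\theta\ge\sum_{j=1}^r p^jF^j_l(h^j-T^jx),\qquad l=1,\dots,t,$$

formed from the price functions generated so far. Feasibility cuts are added if some second stage problem is infeasible. The method stops with an optimal solution only when the master problem has the same value as (2.1).

For $\Pi\subseteq\mathbb Z^n$, a *$\Pi$-tree* is a finite binary tree in which every inner node branches into $\pi y\le\beta$ and $\pi y\ge\beta+1$, with $\pi\in\Pi$ and $\beta\in\mathbb Z$. We identify a leaf with the polyhedron $C_i$ defined by the inequalities on its path. The tree *certifies* $\Phi(d)$ if $qy\ge\Phi(d)$ on $P(d)\cap C_i$ for every leaf. When $\Phi(d)=+\infty$, this means that all these sets are empty.

A dual feasible solution of the linear program at leaf $i$ gives an affine function $f_i$ with $f_i(d)\le qy$ for all $d$ and all $y\in P(d)\cap C_i$. The corresponding *tree price function* is $F=\min_i f_i$. For variable branching this is the construction in [1, Section 5]. If the tree certifies a finite value $\Phi(d)$, then by LP-duality the $f_i$ can be chosen so that $F(d)=\Phi(d)$.

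By a *Gomory price function* we mean a function $F$ with $F(w_j)\le q_j$ for all $j$, built from linear functions $\lambda d$ with $\lambda\ge0$ by nonnegative combinations, maxima and round-ups. This includes the functions produced by Gomory's algorithm in [1, Section 4]. The *direction* of a round-up $\lceil G\rceil$ is the vector $(\lceil G(w_1)\rceil,\dots,\lceil G(w_n)\rceil)$, that is, the left-hand side of the associated cut. A round-up that occurs repeatedly is counted once.

**Definition 2.1.** A *split set* with direction $\pi\in\mathbb Z^n$ is a set $S(\pi,\beta)=\{y\mid\beta<\pi y<\beta+1\}$ with $\beta\in\mathbb Z$. For $\Pi\subseteq\mathbb Z^n$ and an integer $s\ge0$ let

$$\Phi_{\Pi,s}(d)=\sup_{\mathcal S}\ \inf\Big\{qy\ \Big|\ y\in P(d)\setminus\bigcup_{S\in\mathcal S}S\Big\},$$

where $\mathcal S$ ranges over the families of at most $s$ split sets with directions in $\Pi$.

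Split sets contain no integer points, so $\Phi_{\Pi,s}\le\Phi$. The function $\Phi_{\Pi,s}$ is nondecreasing in $\Pi$ and in $s$.

**Proposition 2.2.** *Let $F$ be a tree price function with at most $s$ branchings or a Gomory price function with at most $s$ round-ups. If all its directions lie in $\Pi$, then $F\le\Phi_{\Pi,s}$.*

**Proof.** Fix $d$. In the first case, a point $y\in P(d)$ outside the split sets of the branchings lies in some leaf $C_i$. Hence $F(d)\le f_i(d)\le qy$.

In the second case, let $\lceil G_l\rceil$ be the round-ups and $\pi^l$ their directions. Take $y\in P(d)$ outside the sets $S(\pi^l,\lceil G_l(d)\rceil-1)$. We claim that every subexpression $G$ of $F$ satisfies $\sum_jG(w_j)y_j\ge G(d)$. This holds for $\lambda d$ because $Wy\ge d$. It is preserved by nonnegative combinations and, since $y\ge0$, by maxima. If it holds for $G_l$, then $\pi^ly\ge G_l(d)>\lceil G_l(d)\rceil-1$, and the choice of $y$ gives $\pi^ly\ge\lceil G_l(d)\rceil$. This proves the claim, and so $qy\ge\sum_jF(w_j)y_j\ge F(d)$. □

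All our lower bounds rest on the following observation.

**Lemma 2.3.** *Let $y^0\in\mathbb R^n$ and $z\in\mathbb Z^n$, and suppose that the segment $L=\{y^0+\tau z\mid0\le\tau\le s\}$ lies in $P(d)$. If $\Phi_{\Pi,s}(d)>\max_{y\in L}qy$, then some $\pi\in\Pi$ satisfies $\pi z=0$ and $\pi y^0\notin\mathbb Z$.*

**Proof.** The segment is covered by at most $s$ split sets with directions in $\Pi$. One of them, with direction $\pi$ say, contains two of the points $y^0+\tau z$, $\tau=0,1,\dots,s$. The values of $\pi y$ at these two points differ by less than one. As $\pi z$ is an integer, it must be zero. The split set then contains $y^0$, so $\pi y^0\notin\mathbb Z$. □

## 3. Sufficient sets of directions

**Definition 3.1.** Let $B$ be an integral matrix with rows $a^1,\dots,a^N\in\mathbb Z^n$. An index set $J$ is *balanced* if $\sum_{j\in J}\lambda_ja^j=0$ for some numbers $\lambda_j>0$. A subspace is *balanced* if it is spanned by the rows of a balanced set. The empty set is balanced and spans $\{0\}$. A set $\Pi\subseteq\mathbb Z^n$ *generates* a subspace $V$ if every vector of $V\cap\mathbb Z^n$ is an integer combination of vectors of $\Pi\cap V$.

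Three consequences of the definition will be used. First, for balanced $J$,

$$a^jy\ge a^jy'\ \text{ for all }j\in J\quad\Longrightarrow\quad a^jy=a^jy'\ \text{ for all }j\in J.\tag{3.1}$$

Second, if $v$ lies in a balanced subspace, then $vy$ is bounded on every polyhedron $\{y\mid By\ge g\}$. Indeed, the rows of a balanced set are bounded below there, and their relation bounds them above. Third, the set $J(V)=\{j\mid a^j\in V\}$ of all rows in a balanced subspace $V$ is balanced. To see this, express $-\sum_{j\in J(V)}a^j$ by the rows of a balanced spanning set and add a large multiple of their relation.

We also need the integer Farkas lemma [13, Corollary 4.1a]: a rational system $Dz=e$ has an integer solution if and only if $ue$ is an integer for every rational $u$ with $uD$ integral. The next proof follows Lenstra's scheme [14] of either rounding to an integer point or finding a thin direction. Its point is that the thin directions can be found in balanced subspaces.

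**Lemma 3.2.** *Suppose that the finite set $\Pi$ generates every balanced subspace of $B$. Then there is a number $s$, depending only on $B$ and $\Pi$, with the following property. If $g\in\mathbb R^N$ and $P=\{y\mid By\ge g\}$ contains no integer point, then some $\Pi$-tree with at most $s$ branchings has all its leaves disjoint from $P$. Moreover, in each branching $(\pi,\beta)$ the vector $\pi$ lies in a balanced subspace, and $|\pi y-\beta|\le1$ for some $y\in P$.*

**Proof.** Suppose that $\pi y$ ranges over $[\alpha,\omega]$ on $P$. To *slice* along $\pi$ means to branch successively with $\beta=\lceil\alpha\rceil-1,\dots,\lfloor\omega\rfloor$. This creates at most $\omega-\alpha+3$ leaves. Two of them miss $P$, and each of the others fixes the value of $\pi y$.

Fix $\kappa>0$ such that, for every balanced $V$ and every $y\in V^\perp$, some $z\in V^\perp\cap\mathbb Z^n$ satisfies $|a^i(y-z)|\le\kappa$ for all $i$. This is possible because there are finitely many such $V$, all rational.

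We use induction on $\dim P$. If $P$ is empty, no branching is needed. Otherwise let $y^0\in P$ and write $\sigma_i(y)=a^iy-g_i$ for the slacks. If $\sigma_i$ has a finite maximum $\mu$ on $P$, then LP-duality gives a basic solution $\lambda$ of $a^i+\lambda B=0$, $\lambda\ge0$, such that

$$\sigma_i(y)+\sum_j\lambda_j\sigma_j(y)=\mu\qquad\text{for all }y.\tag{3.2}$$

Only finitely many vectors $\lambda$ occur in this way, whatever $g$ is.

Let $V$ be spanned by the rows whose slack vanishes on $P$, so that $\operatorname{aff}P=y^0+V^\perp$. For such a row $\mu=0$, and by (3.2) the support of $\lambda$ consists of rows of the same kind. Adding the relations $a^i+\lambda B=0$ over these rows shows that $V$ is balanced.

If $\pi y^0\notin\mathbb Z$ for some $\pi\in\Pi\cap V$, then slicing along $\pi$ finishes the tree with one branching. Otherwise $vy^0\in\mathbb Z$ for all $v\in V\cap\mathbb Z^n$, and by the integer Farkas lemma $\operatorname{aff}P$ contains an integer point.

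In the latter case some row $a^i\notin V$ has $\sigma_i<N\kappa$ on all of $P$. If not, averaging at most $N$ points of $P$ gives a point at which every row outside $V$ has slack at least $\kappa$. By the choice of $\kappa$, some integer point of $\operatorname{aff}P$ then satisfies all these rows. It also satisfies the rows in $V$, which are constant on $\operatorname{aff}P$. This contradicts the assumption on $P$.

For this row $i$ take $\lambda$ as in (3.2). The set $J=\{i\}\cup\{j\mid\lambda_j>0\}$ is balanced. Let $V'$ be the span of its rows. By (3.2), $0\le\sigma_j\le N\kappa/\lambda_j$ on $P$ whenever $\lambda_j>0$. Hence every $\pi\in\Pi\cap V'$ varies on $P$ by at most a constant $K$ that depends only on $B$ and $\Pi$. Choose a basis of the vector space $V'$ from $\Pi$ and slice along each of its members in turn. This produces at most $(K+3)^n$ leaves.

Suppose that one of these leaves contains a point $y'\in P$. By (3.1), its intersection with $P$ is

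$$\{y\in P\mid a^jy=a^jy',\ j\in J\}=\{y\in P\mid a^jy\ge a^jy',\ j\in J\}.$$

This is again a polyhedron of the form $\{y\mid By\ge g'\}$. Its dimension is smaller than that of $P$, since $a^iy$ is not constant on $P$. We attach the tree given by the induction hypothesis. The whole tree has at most $(K+3)^{n(n+1)}$ leaves, and its branchings have the stated form. □

From now on $B$ is the matrix whose $N=m+n+1$ rows are the rows of $W$, the $n$ unit vectors and the vector $-q$.

**Theorem 3.3.** *Assume (A2), and let $\Pi\subset\mathbb Z^n$ be a finite set containing the unit vectors. The following statements are equivalent.*

(i) *$\Pi$ generates every balanced subspace of $B$.*

(ii) *There is an $s$ such that, for every $d\in\mathbb R^m$, some $\Pi$-tree with at most $s$ branchings certifies $\Phi(d)$.*

(iii) *There is an $s$ such that $\Phi_{\Pi,s}=\Phi$ on $\mathbb R^m$.*

**Proof.** (i)⇒(ii). If $\Phi(d)=+\infty$, apply Lemma 3.2 to $P(d)$ and the matrix $B$ without the row $-q$. The balanced subspaces of that matrix are balanced for $B$.

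If $\Phi(d)$ is finite, apply the lemma to $P_\varepsilon=\{y\in P(d)\mid qy\le\Phi(d)-\varepsilon\}$ for each $\varepsilon>0$. The directions used lie in balanced subspaces, so they are bounded on $P_0\supseteq P_\varepsilon$. Thus only finitely many branchings $(\pi,\beta)$ occur as $\varepsilon$ varies, and hence only finitely many trees. One tree therefore works for arbitrarily small $\varepsilon$, and it certifies $\Phi(d)$.

(ii)⇒(iii). A point outside the split sets of a tree lies in one of its leaves.

(iii)⇒(i). Suppose that $V$ is balanced and that $v\in V\cap\mathbb Z^n$ is not an integer combination of $\Pi\cap V$. By the integer Farkas lemma there is a $y^0$ with

$$\pi y^0\in\mathbb Z\ \text{ for all }\pi\in\Pi\cap V,\qquad vy^0\notin\mathbb Z.\tag{3.3}$$

Choose $z\in V^\perp\cap\mathbb Z^n$ with $\pi z\ne0$ for each of the finitely many $\pi\in\Pi\setminus V$. If the $j$th unit vector lies in $V$, then $z_j=0$ and $y^0_j\in\mathbb Z$. Adding an integer vector to $y^0$ preserves (3.3). We may therefore assume that $y^0_j=0$ for these $j$ and that $y^0_j\ge s|z_j|$ for all other $j$.

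Let $L=\{y^0+\tau z\mid0\le\tau\le s\}$ and $d_i=\min_{y\in L}(Wy)_i$. Then $L\subseteq P(d)$. Consider any $y\in P(d)$ with $qy\le\max_{y'\in L}qy'$. The rows of $B$ in $V$ are constant on $L$. Each of them, whether a row of $W$, a unit vector or $-q$, therefore satisfies $a^jy\ge a^jy^0$. By (3.1) applied to $J(V)$ we get $vy=vy^0\notin\mathbb Z$, so $y$ is not integral.

It follows that $\Phi_{\Pi,s}(d)=\Phi(d)>\max_{y\in L}qy$. Lemma 2.3 gives a $\pi\in\Pi$ with $\pi z=0$ and $\pi y^0\notin\mathbb Z$. The first property implies $\pi\in V$, and the second then contradicts (3.3). □

We call a set $\Pi$ as in the theorem *sufficient* if it satisfies (i)–(iii), and write $\delta(W,q)$ for the least cardinality of a sufficient set.

**Remark 3.4.** The variable branching of [1, Section 5] admits trees of size independent of $d$ if and only if every balanced subspace is spanned by unit vectors. This holds, for instance, when every $n$ rows of $B$ are linearly independent, since then only $\{0\}$ and $\mathbb R^n$ can be balanced.

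Structured recourse problems may be far from this situation.

**Example 3.5.** Consider the $b$-matching recourse of [1, Example 3.10] with unit edge weights. Here $-W$ is the vertex–edge incidence matrix of a graph and $-q=(1,\dots,1)$. Take disjoint triangles $\Delta_A,\Delta_B,\Delta_1,\dots,\Delta_k$ and mark one vertex in each. For each $i$ add two *connectors*. One is adjacent to the marked vertices of $\Delta_i$ and $\Delta_A$, the other to those of $\Delta_i$ and $\Delta_B$. The graph has $5k+6$ vertices. We show that $\delta(W,q)\ge2^k$.

Delete one connector for each $i$. Two components remain, one containing $\Delta_A$ and the other $\Delta_B$. Give weight $1$ to $-q$ and to the rows of $W$ at deleted vertices. Give weight $\frac12$ to the other rows of $W$ and to the unit vectors of the deleted edges. The weighted sum is zero, so these rows span a balanced subspace $V$. It consists of all $\pi$ for which there are numbers $\mu_i$ with $\pi_{ij}=\mu_i+\mu_j$ on the remaining edges.

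Let $\pi\in V$ be integral, and let $\pi(\Delta)$ denote its sum over the edges of a triangle. If $i$ is a vertex of $\Delta$ and $e$ the opposite edge, then $\pi(\Delta)=2\mu_i+2\pi_e$. Along a remaining edge, $2\mu_i+2\mu_j$ is even. Hence $\pi(\Delta)$ has the same parity for all triangles in a component.

Taking $\mu=\frac12$ on the first component and $\mu=0$ on the second gives an integral vector of $V$ with $\pi(\Delta_A)+\pi(\Delta_B)$ odd. A sufficient set must therefore contain a vector of $V$ with this property. The parities of such a vector tell to which component each $\Delta_i$ belongs. So the $2^k$ choices of connectors require $2^k$ different directions.

## 4. The upper bound

Let $\mathrm{Fib}(1)=\mathrm{Fib}(2)=1,\ \mathrm{Fib}(3)=2,\dots$ be the Fibonacci numbers, so that $\mathrm{Fib}(N)=\Theta(\gamma^N)$. Call a set $\{i_1<\dots<i_k\}\subseteq\{1,\dots,N\}$ *alternating* if $i_l\equiv l\pmod2$ for all $l$.

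The count of these sets is classical. The substitution $i_l\mapsto(i_l+l)/2$ shows that there are $\binom{\lfloor(N+k)/2\rfloor}{k}$ of cardinality $k$. Distinguishing whether or not a set contains $1$ gives the Fibonacci recursion for their total number. Hence

$$\sum_{k=0}^N\binom{\lfloor(N+k)/2\rfloor}{k}=\mathrm{Fib}(N+2).\tag{4.1}$$

The next proof uses the set-pair inequality of Bollobás [15], whose standard proof by random orderings is included. Alon and Kalai [16] used a related inequality to prove the upper bound theorem for polytopes.

**Proposition 4.1.** *A matrix with $N$ rows has at most $\mathrm{Fib}(N+2)$ balanced subspaces.*

**Proof.** Fix $k$ and consider the balanced subspaces $V$ with $|J(V)|=k$. For each of them choose $z\in V^\perp$ with $a^iz\ne0$ for all $i\notin J(V)$, and put $A(V)=\{i\mid a^iz<0\}$. This set is disjoint from $J(V)$. Replacing $z$ by $-z$ if necessary, we have $|A(V)|\le\lfloor(N-k)/2\rfloor$.

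Let $V'\ne V$ be another such subspace. We claim that $J(V')$ meets $A(V)$. Otherwise $a^jz\ge0$ for all $j\in J(V')$, and (3.1) gives $a^jz=0$ for these $j$. Then $J(V')\subseteq J(V)$. The two sets have the same size, so $V'=V$, a contradiction.

Order the $N$ indices uniformly at random, and let $\mathcal E_V$ be the event that all of $J(V)$ precedes all of $A(V)$. Its probability is

$$\binom{k+|A(V)|}{k}^{-1}\ \ge\ \binom{\lfloor(N+k)/2\rfloor}{k}^{-1}.$$

For $V\ne V'$ take $i\in J(V')\cap A(V)$ and $j\in J(V)\cap A(V')$. The event $\mathcal E_V$ puts $j$ before $i$, and $\mathcal E_{V'}$ puts $i$ before $j$. So the events are disjoint, and there are at most $\binom{\lfloor(N+k)/2\rfloor}{k}$ of them. Now sum over $k$ and use (4.1). □

**Theorem 4.2.** *Under (A2), $\delta(W,q)\le n\,\mathrm{Fib}(m+n+3)$.*

**Proof.** Take the unit vectors together with a lattice basis of $V\cap\mathbb Z^n$ for each nonzero balanced subspace $V$. There are at most $\mathrm{Fib}(m+n+3)-1$ such subspaces, and the resulting set is sufficient by Theorem 3.3. □

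With these directions, every feasible second stage problem has an optimal tree price function whose number of pieces is bounded in terms of $W$ and $q$ alone. Assumption (A3) is not needed for this.

## 5. The lower bound

We now construct recourse matrices for which a large share of the alternating sets need a direction of their own. The sign pattern is the one behind Gale's evenness condition for cyclic polytopes [17]. Two congruences modulo a large prime prevent a direction from serving two sets.

**Theorem 5.1.** *For every $M\ge3$ there are integral $W$ and $q$ satisfying (A2), with $m+n=M+10$, for which the following holds. For every integer $R\ge1$ there is a problem (2.1) with these $W$ and $q$, with $c=0$, one outcome $(h,T)$, $M$ binary first stage variables and encoding length polynomial in $M$ and $\log R$, such that*

(i) *(A3) holds, and $\Phi(h-Tx)=1$ for all $x\in X$;*

(ii) *if $\Phi_{\Pi,R}(h-Tx)>0$ for all $x\in X$, then $|\Pi|\ge\mathrm{Fib}(M+2)/M^3$.*

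**Proof.** *The first stage.* Classify the nonempty proper alternating subsets of $\{1,\dots,M\}$ by cardinality and by the sum of their elements. There are $\mathrm{Fib}(M+2)-2\ge\frac12\mathrm{Fib}(M+2)$ sets and fewer than $M^3/2$ classes. Hence some class $\mathcal A$, with cardinality $k$ and sum $\sigma$ say, satisfies

$$|\mathcal A|\ge\mathrm{Fib}(M+2)/M^3,\qquad1\le k\le M-1.$$

Let $X$ be the set of incidence vectors of the members of $\mathcal A$. It consists of the $x\in\{0,1\}^M$ with

$$\sum_ix_i=k,\qquad\sum_iix_i=\sigma,\qquad0\le\sum_{i\le j}(-1)^{i+1}x_i\le1\quad(j=1,\dots,M).$$

For $I\in\mathcal A$ put

$$f_I(t)=\prod_{i\in I}(t-i)=t^k-\sigma t^{k-1}+\cdots.$$

The difference of two such polynomials has integer coefficients of absolute value at most $2(M+1)!$. By Cauchy's bound it does not vanish at $H=2(M+1)!+1$. So the integers $f_I(H)$, $I\in\mathcal A$, are distinct, and they lie strictly between $0$ and $H^k$. Choose a prime $p$ with $H^k<p\le2H^k$. Since $p>k$, it does not divide $k!$.

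*The second stage.* For $y\in\mathbb R^{k+1}$ let $f_y(t)=\alpha_kt^k+\alpha_{k-1}t^{k-1}+\cdots$ be the polynomial of degree at most $k$ with $(-1)^jf_y(j)=y_j$ for $j=1,\dots,k+1$. Define the linear forms

$$\ell_i(y)=(-1)^if_y(i),\qquad g_0(y)=k!\,(\alpha_{k-1}+\sigma\alpha_k),\qquad g_1(y)=k!\,\alpha_k,\qquad g_2(y)=f_y(H).$$

For integral $y$, Newton's interpolation formula writes $f_y$ as an integer combination of the polynomials $\binom{t-1}{j}$, $j=0,\dots,k$. Hence all these forms have integer coefficients.

Let $E=RpM^k$, and let $\hat y=\hat y(x)\in\mathbb R^{k+1}$ have components $E(1-x_j)$. The second stage has nonnegative integer variables $y_1,\dots,y_{k+1},u,v,\eta$ and reads

$$\begin{aligned}
\min\quad&\eta\\
\text{s.t.}\quad&\ell_i(y-\hat y)\ge-E(1-x_i),\qquad i=k+2,\dots,M,\\
&|g_0(y-\hat y)|\le\eta,\\
&|pu-g_1(y-\hat y)|\le\eta,\\
&|pv-g_2(y-\hat y)-1|\le\eta,\\
&\textstyle\sum_jy_j+u+v+\eta\le2(k+2)E.
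\end{aligned}\tag{5.1}$$

Each absolute value stands for two inequalities, so $m=M-k+6$ and $n=k+4$. The right-hand side is affine in $x$, and only the right-hand side depends on $R$. All numbers have $O(M^2\log M+\log R)$ bits. Assumption (A2) holds because $q\ge0$, and the last row gives (A3). Since $\ell_j(y)=y_j$ for $j\le k+1$, the first group of rows together with $y\ge0$ says exactly that

$$\ell_i(y-\hat y)\ge-E(1-x_i),\qquad i=1,\dots,M.\tag{5.2}$$

*Proof of (i).* Let $x$ be the incidence vector of $I=\{i_1<\dots<i_k\}\in\mathcal A$. The point $(y,u,v,\eta)=(\hat y,0,0,1)$ is feasible, so the value of (5.1) is at most $1$.

Suppose there is an integer solution with $\eta=0$. Write $f=f_{y-\hat y}$, with coefficients $\alpha_k,\alpha_{k-1},\dots$. The polynomial $f-\alpha_kf_I$ has degree at most $k-1$ and agrees with $f$ on $I$. Its coefficient of $t^{k-1}$ is $\alpha_{k-1}+\sigma\alpha_k$, which vanishes because $g_0(y-\hat y)=0$. Lagrange's formula for that coefficient gives

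$$\sum_{l=1}^k\frac{f(i_l)}{\prod_{j\ne l}(i_l-i_j)}=0.$$

The $l$th denominator has sign $(-1)^{k-l}$. Since $I$ is alternating, (5.2) gives $(-1)^lf(i_l)\ge0$. Every term thus has sign $(-1)^k$ or is zero, so all terms vanish and $f=\alpha_kf_I$.

The remaining equations now read $pu=k!\,\alpha_k$ and $pv-1=\alpha_kf_I(H)$. Eliminating $\alpha_k$ gives $k!\,(pv-1)=pu\,f_I(H)$, so $p$ divides $k!$. This contradiction proves (i).

*Proof of (ii).* Keep $x$ and $I$, and let $z_I\in\mathbb Z^{k+1}$ be the vector with $f_{z_I}=f_I$. Consider the segment

$$(\hat y,\ 0,\ 1/p,\ 0)+\tau\,(pz_I,\ k!,\ f_I(H),\ 0),\qquad0\le\tau\le R.\tag{5.3}$$

On it the three expressions in absolute values in (5.1) vanish. Moreover, $\ell_i(y-\hat y)=(-1)^i\tau pf_I(i)$ is zero for $i\in I$ and has absolute value at most $E$ for the other $i\le M$, so (5.2) holds. Finally, $y_j\le2E$ and $0\le u,v\le E$, so the last row holds. The segment therefore lies in $P(h-Tx)$, and the objective is zero on it.

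If $\Phi_{\Pi,R}(h-Tx)>0$, Lemma 2.3 gives a direction $\pi\in\Pi$ that takes a constant, nonintegral value on (5.3). Let $\pi_u$ and $\pi_v$ be its coefficients of $u$ and $v$. Nonintegrality and constancy give, respectively,

$$\pi_v\not\equiv0\pmod p,\qquad\pi_uk!+\pi_vf_I(H)\equiv0\pmod p.$$

Thus $\pi$ determines $f_I(H)$ modulo $p$. These numbers are distinct and lie between $0$ and $p$, so $\pi$ determines $I$. Consequently $|\Pi|\ge|\mathcal A|$. □

**Theorem 5.2.** *Let $\delta(\nu)$ be the maximum of $\delta(W,q)$ over all rational $W$ and $q$ that satisfy (A2) and have $m+n=\nu$. For $\nu\ge13$,*

$$\frac{\mathrm{Fib}(\nu-8)}{\nu^3}\ \le\ \delta(\nu)\ \le\ \nu\,\mathrm{Fib}(\nu+3).$$

*In particular, $\delta(\nu)^{1/\nu}\to(1+\sqrt5)/2$.*

**Proof.** The upper bound follows from Theorem 4.2. For the lower bound, take $W$ and $q$ from Theorem 5.1 with $M=\nu-10$. If $\Pi$ is sufficient, then $\Phi_{\Pi,R}=\Phi$ for some $R\ge1$. Apply parts (i) and (ii) of Theorem 5.1 with this $R$. □

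The same construction bounds the size of the master problem on a single instance, even when the directions are chosen freely during the run.

**Corollary 5.3.** *Consider the problem of Theorem 5.1 with $R=\mathrm{Fib}(M+2)$, whose encoding length is polynomial in $M$. Suppose that the L-shaped method uses tree price functions with arbitrary directions, Gomory price functions, or both. Then at termination these functions contain altogether at least $\mathrm{Fib}(M+2)/M^3$ branchings and distinct round-ups.*

**Proof.** Suppose there are fewer, and let $\Pi$ be the set of their directions. By Proposition 2.2, every price function in the master problem is at most $\Phi_{\Pi,R}$. By Theorem 5.1(ii), some $x\in X$ has $\Phi_{\Pi,R}(h-Tx)\le0$. No feasibility cuts arise, so $(x,\theta)=(x,0)$ is feasible in the master problem. The optimal value of (2.1) is $1$, so the method has not terminated. □

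## 6. Concluding remarks

The size of an optimality cut obtained by branch-and-bound can be made independent of the first stage decision and of the outcome, without assuming bounded second stage feasible sets. Besides the unit vectors, what this takes is a generating set of the lattice in every balanced subspace. In the worst case about $\gamma^{m+n}$ directions are then both necessary and sufficient. Corollary 5.3 also gives a quantitative form to the reservation expressed in [1] about the size of the master problem.

The results have the following limits. The upper bound counts directions for branch-and-bound. It does not bound the number of round-ups in a pure cutting plane procedure, nor the number of iterations of the L-shaped method, and our bound on the size of the trees depends on the entries of $W$ and $q$. The lower bound concerns price functions justified by split sets, and it uses general integer variables and coefficients with polynomially many bits. For data with entries in $\{0,\pm1\}$, Example 3.5, in which $m+n=12k+12$, shows that the growth rate is still at least $2^{1/12}$. We do not know whether it reaches $\gamma$ in that case.
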